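\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Clustering Axioms without Gaps:\\ a Consistent $O(\log k)$-Approximation for $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing the $k$-means cost violates Kleinberg's consistency axiom. Earlier reconciliations weaken the axiom or require wide gaps between the clusters. We show that neither is needed for a guarantee of the same order as that of $k$-means++. We construct a randomized algorithm which, for every value of its seed, is scale-invariant, $k$-rich and consistent on all metric data. On every metric dataset it runs in expected polynomial time, and its expected cost is $O(\log k)$ times the optimum. With $2k$ clusters the factor is constant. The classical consistent functions, single linkage and min-sum, lose a factor $\Omega(n)$ on $n$ points of a line. A variant satisfies the axioms on all pseudo-distances and is an $O(\log^4 n\log k)$-approximation on metric data. If the cost guarantee is also demanded without the triangle inequality, then the best ratio of a consistent function, randomized or not, is exactly $(n-k+1)/2$.
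\end{abstract}

\section{Introduction}

There are two common ways to say what a clustering method should do. One is to name a cost function, most often that of $k$-means. The other is to list axioms. The best known axiom is Kleinberg's consistency \cite{Kleinberg}: if the clusters that were found are made tighter and are moved apart, then the same clusters should be found again. The two requirements conflict, because such a change of the data can alter the optimal $k$-means partition.

K{\l}opotek \cite{WideGaps} showed that the conflict disappears when every distance between clusters exceeds $\sqrt{2Q}$, where $Q$ is the cost of the whole clustering. He observed that these gaps are very large and asked how far they can be reduced while keeping the axioms. His motivation is partly practical, since a consistent function turns one labelled dataset into many.

The exact minimizer of the cost needs some assumption on the data. But exact minimization is NP-hard, and the algorithms in use are approximate. In particular, $k$-means++, on which \cite{WideGaps} relies, is randomized and guarantees $O(\log k)$ times the optimum in expectation. We ask whether an algorithm with such a guarantee can obey the axioms on all data. We show that it can, with no gap between the clusters.

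Section~\ref{sec:prev} gives the definitions and reviews the literature. Section~\ref{sec:alg} introduces the algorithm and proves the axioms. Sections~\ref{sec:time} and~\ref{sec:cost} bound its running time and its cost. Section~\ref{sec:pseudo} deals with distances that violate the triangle inequality, and Section~\ref{sec:concl} lists open questions.

Our contributions are the following.
\begin{enumerate}
\item We construct a family $f_\xi$ of $k$-clustering functions, indexed by a seed $\xi$. Each $f_\xi$ is scale-invariant and $k$-rich. Its output on a metric survives every consistency transformation, including those whose result is not a metric (Theorem~\ref{thm:axioms}). For each metric and a random seed, the expected time is polynomial in $n$, uniformly in $k$ (Theorem~\ref{thm:time}), and the expected cost is $O(\log k)$ times the optimum (Theorem~\ref{thm:cost}).
\item A second family satisfies the axioms on all pseudo-distances and has ratio $O(\log^4 n\log k)$ on metrics (Theorem~\ref{thm:variant}).
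\item On arbitrary pseudo-distances, the best ratio compatible with consistency is exactly $(n-k+1)/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Previous Work}\label{sec:prev}

Let $S$ be a set of $n$ points and let $2\le k<n$. A \emph{pseudo-distance} is a symmetric function $d$ on $S\times S$ that is zero on the diagonal and positive elsewhere. It is a \emph{metric} if it satisfies the triangle inequality. A \emph{$k$-clustering function} maps each $d$ to a partition of $S$ into $k$ non-empty clusters; singletons are allowed. As in \cite{WideGaps}, the cost of a partition $\Gamma$ is
\[
Q(\Gamma,d)=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{x,y\in C}d(x,y)^2 .
\]
For Euclidean data this is the sum of squared distances to the cluster means. Its minimum over partitions into $k$ clusters is $\OPT_k(d)$.

\begin{definition}
A pseudo-distance $d'$ is a \emph{$\Gamma$-transform} of $d$ if $d'\le d$ on pairs inside a cluster of $\Gamma$ and $d'\ge d$ on all other pairs. A $k$-clustering function $f$ is
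\begin{itemize}
\item \emph{consistent at $d$} if $f(d')=f(d)$ for every $f(d)$-transform $d'$ of $d$;
\item \emph{scale-invariant} if $f(\alpha d)=f(d)$ for all $d$ and all $\alpha>0$;
\item \emph{$k$-rich} if every partition into $k$ clusters is a value of $f$.
\end{itemize}
\end{definition}

Kleinberg \cite{Kleinberg} proved that a consistent, scale-invariant function cannot have all partitions as values, and noted that this remains true on metrics. Fixing $k$ removes the contradiction: single linkage and min-sum clustering have all three properties above \cite{Kleinberg,Zadeh}. Centroid objectives such as $k$-means remain inconsistent \cite{Kleinberg,ABL,Discrepancy}.

These two consistent functions are poor for $k$-means, even for $k=2$ on a line. If half of the points lie near $0$, half lie near $1$, and one more lies at $3$, then single linkage splits off the last point. If $n-2$ points lie near $0$, one lies at $1$ and one at $\sqrt n/2$, then min-sum clustering with squared distances does not split off the last point.  In both cases the cost is $\Omega(n)$ and the optimum is $O(1)$.

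Later work changes the requirements. Ben-David and Ackerman \cite{BDA} axiomatize quality measures. Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} ask for consistency only when the appropriate number of clusters stays the same. K{\l}opotek and K{\l}opotek \cite{Continuous} restrict the transformations, and \cite{WideGaps} restricts the data. Kuroda, Dreveton, Grossglauser and Thiran \cite{Kuroda} recently showed that analogues of all three of Kleinberg's axioms are compatible when the output is a hierarchy. On the optimization side, Arthur and Vassilvitskii \cite{AV} proved that $k$-means++ has ratio $\Theta(\log k)$. The constant was improved in \cite{MRS} and determined exactly by Reddy \cite{Reddy}. We know of no earlier consistent $k$-clustering function, randomized or not, with ratio $n^{o(1)}$.

Several of our ingredients have precedents. Requiring an exact property for every seed, and an approximation in expectation, follows the notion of universal truthfulness in mechanism design \cite{NR}. Radii that shrink as the local mass grows are used by Mettu and Plaxton \cite{MP}. Random opening thresholds are used by Meyerson \cite{Meyerson}, and exponential clocks for $k$-means++ in \cite{MRS}. Comparing a distance with a difference of random birth times is the idea behind Johnson--Mehl tessellations \cite{JM} and the decompositions of \cite{MPX}. Links to nearby points of higher priority appear in quick shift \cite{VS}. Solving a hard problem exactly on small random components goes back to Beck \cite{Beck}. The proofs below use no results from these papers.

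\section{Clustering by Seniority}\label{sec:alg}

The $k$-means cost depends on how many points lie in a region, while consistency is a condition on individual pairs. We connect the two by giving each point a random radius, so that the least radius in a set of $m$ points is about $m^{-1/2}$. A distance $D$ divided by this radius is about $\sqrt{mD^2}$. Thus a single pair can reveal the cost of moving the whole set.

Put $\beta=15/16$ and $\gamma=1/100$. We have not tried to optimize constants.

\begin{definition}
A \emph{seed} is a vector $\xi=(\xi_x)_{x\in S}$ of positive numbers, called \emph{clocks}. In a \emph{random seed} they are independent exponential variables of rate $1$. The \emph{radius} $r_x$ is the least number of the form $\beta^j$, $j\in\mathbb Z$, with $r_x^2\ge\xi_x$. The points of radius $r$ form \emph{level $r$}. A point $x$ is \emph{older} than $y$ if $r_x<r_y$.
\end{definition}

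For a pair $xy$ of distinct points define its \emph{weight} $w(xy)$ by
\[
w(xy)=\frac{d(x,y)}{T(xy)},\qquad
T(xy)=\begin{cases}|r_x-r_y|&\text{if }r_x\ne r_y,\\ \gamma r_x&\text{if }r_x=r_y.\end{cases}
\]
Note that $\xi_x\le r_x^2<\xi_x/\beta^2$, and that
\begin{equation}\label{eq:T}
r_y/16\le T(xy)\le r_y\qquad\text{if $x$ is older than $y$.}
\end{equation}
Number the pairs once and for all. The \emph{key} of a pair $e$ is the triple $(w(e),-T(e),\text{number of }e)$, and keys are compared lexicographically. A \emph{prefix} $E$ is an initial segment of the pairs in order of increasing key. We view it as a graph on $S$. A \emph{threshold} of $E$ is a number $\lambda>0$ with $w\le\lambda$ on $E$ and $w\ge\lambda$ outside $E$.

\begin{lemma}\label{lem:trans}
Let $d$ be a metric and let $r_x<r_y<r_z$. Every prefix containing $xy$ and $yz$ contains $xz$.
\end{lemma}
\begin{proof}
Since $T(xz)=T(xy)+T(yz)$, the triangle inequality gives $w(xz)\le\max\{w(xy),w(yz)\}$. In case of equality, $xz$ comes first because it has the larger $T$.
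\end{proof}

\begin{definition}
A point is \emph{exposed} in a prefix $E$ if it has no older neighbour in $E$. Let $m_r(E)$ be the least number of cliques of $E$ inside level $r$ that cover the exposed points of that level. Let $N(E)=\sum_r m_r(E)$.
\end{definition}

\begin{lemma}\label{lem:quota}
As the prefix grows one pair at a time, each $m_r$ is non-increasing, and $N$ falls from $n$ to $1$ in steps of at most $1$. Hence some prefix has $N=k$, and all such prefixes have the same numbers $m_r$.
\end{lemma}
\begin{proof}
A new pair between two levels removes at most one exposed point. A new pair within a level adds one edge. Either change lowers one clique cover number by $0$ or $1$ and leaves the others unchanged. In the empty prefix all points are exposed and isolated. In the full prefix only the oldest level is exposed, and it is a clique.
\end{proof}

We call these common values $m_r$ the \emph{quotas}. The algorithm visits the levels from the oldest to the youngest and starts $m_r$ clusters in level $r$. The initial points of a cluster form its \emph{core}.

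\begin{definition}\label{def:plan}
Suppose that the levels older than $r$ have been processed. Their core points are the \emph{anchors}. The \emph{link} of a point $y$ of level $r$ is the pair of least key that joins $y$ to an anchor.

A \emph{plan} for level $r$ is a family of at most $m_r$ disjoint non-empty subsets of the level, called cores. In the oldest level they must cover all points. The \emph{bill} of a plan consists of the pairs inside its cores and the links of the uncovered points. One plan \emph{beats} another if the pair of greatest key in the symmetric difference of their bills belongs to the bill of the latter.
\end{definition}

A bill determines its plan, so there is a unique best plan. It minimizes the sum of $2^{\operatorname{rank}(e)}$ over its bill, where $\operatorname{rank}(e)$ is the position of $e$ in the order of keys.

\begin{algorithm}[ht]
\KwData{a pseudo-distance $d$ on $S$, the number $k$, a seed $\xi$}
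\KwResult{a partition $f_\xi(d)$ of $S$ into $k$ clusters}
Sort the pairs by key and compute the quotas $m_r$\;
\For{each non-empty level, from the oldest to the youngest}{
 Find the best plan\;
 Start a new cluster from each of its cores\;
 Put each uncovered point in the cluster at the other end of its link\;
}
\caption{Clustering by seniority}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} always returns $k$ clusters. Indeed, a plan with fewer than $m_r$ cores is improved by making one more point a singleton core.

\begin{lemma}\label{lem:struct}
Let $d$ be a metric and let $E$ be any prefix with $N(E)=k$. All the chosen bills are contained in $E$. The cores of level $r$ form a minimum cover of its exposed points by cliques of $E$. In particular, each core contains an exposed point.
\end{lemma}
\begin{proof}
We use induction on the levels. Let $y$ be a point of level $r$ that is not exposed, and let $x$ be an older neighbour. Either $x$ is an anchor, or its link $ax$ lies in $E$, and then $ay\in E$ by Lemma~\ref{lem:trans}. In both cases the link of $y$ lies in $E$.

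Consequently, a partition of the exposed points of the level into $m_r$ cliques is a plan whose bill lies in $E$. As $E$ is a prefix, the best bill also lies in $E$. So the chosen cores are cliques. They cover the exposed points, because the link of an exposed point is not in $E$. There are at most $m_r$ of them, so the cover is minimum.
\end{proof}

\begin{theorem}\label{thm:axioms}
For every seed $\xi$, the function $f_\xi$ is scale-invariant, $k$-rich, and consistent at every metric. Every partition into $k$ clusters is attained by data on a line.
\end{theorem}
\begin{proof}
Scaling does not change the order of keys, which gives scale-invariance.

Given a partition $\Gamma$, place its clusters in very short intervals around $k$ distinct points of a line. Then the pairs inside the clusters form a prefix $E$, and $N(E)=k$. By Lemma~\ref{lem:struct}, each of the $k$ output clusters is connected in $E$. So the output is $\Gamma$.

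For consistency, let $d$ be a metric, let $\Gamma=f_\xi(d)$, and let $d'$ be a $\Gamma$-transform of $d$. Call a pair \emph{inner} if it lies in a cluster of $\Gamma$, and \emph{outer} otherwise. From $d$ to $d'$, inner keys do not rise and outer keys do not fall. All points of a cluster outside its core are younger than the core. Hence every pair joining a core point to an older point, or to a point of the same level outside its core, is outer.

\emph{The quotas do not change.} Take a prefix $E$ for $d$ with $N(E)=k$. Let $E'$ consist of the pairs whose key under $d'$ is at most the greatest key of $E$ under $d$. Then $E'$ is a prefix for $d'$. Inner pairs of $E$ lie in $E'$, and outer pairs of $E'$ lie in $E$.

By Lemma~\ref{lem:struct}, the bills chosen for $d$ lie in $E'$. So only core points are exposed in $E'$, and the cores are cliques of $E'$. This gives $m_r(E')\le m_r(E)$. Conversely, a point exposed in $E$ lies in a core. Its pairs with older points are outer, so it is exposed in $E'$. If two such points of one level are adjacent in $E'$, then they share a core or form an outer pair. In both cases they are adjacent in $E$. This gives $m_r(E')\ge m_r(E)$. Thus $N(E')=k$, and the quotas agree by Lemma~\ref{lem:quota}.

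\emph{The plans do not change.} Assume that the older levels have the same cores and the same assignment under $d$ and $d'$. To compare bills, represent the link of $y$ by the point $y$ itself, and give $y$ the key of its link. A bill is now a set of \emph{items}, points and pairs of the current level, and does not depend on the distance. Let $\cP$ be the best plan for $d$. Two facts follow from the above.
\begin{itemize}
\item[(i)] The key of an item in the bill of $\cP$ does not rise.
\item[(ii)] The key of any other item does not fall, unless the item is a pair of points that are both uncovered in $\cP$.
\end{itemize}
Suppose that $\cP'$ beats $\cP$ under $d'$. Let $e$ be the greatest item, under $d'$, in the symmetric difference of the bills. It belongs to the bill of $\cP$. Remove from the cores of $\cP'$ every point that is uncovered in $\cP$, except $e$ itself if $e$ is a point. Discard empty cores and call the result $\cP''$.

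This operation deletes only pairs outside the bill of $\cP$, and adds only points in that bill. So the symmetric difference shrinks and still contains $e$. Moreover, $\cP''$ covers at most one point that $\cP$ leaves uncovered. Hence the exception in (ii) does not occur in the bill of $\cP''$. Every item in that bill but not in the bill of $\cP$ is below $e$ under $d'$. By (i) and (ii), it is also below $e$ under $d$. So $\cP''$ beats $\cP$ under $d$, a contradiction.

Finally, let $y$ be uncovered. Its old link is inner and precedes all pairs joining $y$ to anchors of other clusters. It still precedes them under $d'$. So $y$ joins the same cluster, which completes the induction.
\end{proof}

\section{Small Components and the Running Time}\label{sec:time}

Clique cover is NP-hard. However, an exposed point has no older point nearby, and with a random seed this is unlikely to hold throughout a large connected set. We state this for clocks with arbitrary rates, since we shall also use it to bound the cost.

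\begin{definition}
Let $H$ be a graph whose vertices have radii. An \emph{island} is a non-empty connected set of vertices of one level that has no older neighbour. It need not be maximal. A \emph{distance graph} on a set of points joins the pairs at distance at most $h$, for some $h\ge0$.
\end{definition}

\begin{lemma}\label{lem:island}
Let $H$ be a fixed graph on a set $V$. Let the vertices $v$ have independent exponential clocks of rates $\mu_v$, and the corresponding radii. Put $Y(I)=\sum_{v\in I}\mu_vr_v^2$. Then
\[
\E\sum_{I\text{ island}}3^{|I|}e^{0.4\,Y(I)}\le24|V| .
\]
\end{lemma}
\begin{proof}
Fix a vertex $v$. Condition on its radius $r$ and on the set $V_r=\{u:r_u\le r\}$. Let $q=1-\beta^2<1/8$. The other vertices $u\in V_r$ have radius exactly $r$ independently. With $y=\mu_ur^2$, the probability is
\[
\frac{e^{-\beta^2y}-e^{-y}}{1-e^{-y}}
=e^{-\beta^2y/2}\,\frac{\sinh(qy/2)}{\sinh(y/2)}\le\frac18e^{-0.4y}.
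\]
Consider the connected sets $I\ni v$ of $H[V_r]$ whose closed neighbourhood in $H[V_r]$ has $t$ vertices. There are at most $2^{t-1}$ of them. To see this, accept $v$, and repeatedly ask whether the first unexamined neighbour of an accepted vertex lies in $I$. The $t-1$ answers determine $I$.

Such a set is an island only if all these $t$ vertices have radius $r$. So the islands containing $v$ contribute in conditional expectation at most
\[
e^{0.4\mu_vr^2}\sum_{t\ge1}2^{t-1}\,3^t\,8^{-(t-1)}=12\,e^{0.4\mu_vr^2}.
\]
Finally, $0.4r_v^2\le\xi_v/2$ and $\E e^{\mu_v\xi_v/2}=2$. Sum over $v$.
\end{proof}

\begin{theorem}\label{thm:time}
For every metric $d$ and a random seed, $f_\xi(d)$ can be computed with an expected number $n^{O(1)}$ of arithmetic operations and comparisons. The exponent does not depend on $k$.
\end{theorem}
\begin{proof}
Let $M$ be the maximum of $3^{|I|}$ over all islands of all distance graphs on $S$. There are at most $n^2$ such graphs, so $\E M\le24n^3$. We show that $n^{O(1)}M$ operations suffice.

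Take any prefix $E$, with threshold $\lambda$. Let $X_r$ consist of the exposed points of level $r$ and their neighbours in that level. By \eqref{eq:T}, every older point is at distance at least $\lambda r/16$ from every exposed point of the level. It is therefore at distance at least $(1/16-\gamma)\lambda r>\gamma\lambda r$ from $X_r$. So each component of $E[X_r]$ is an island of the distance graph with $h=\gamma\lambda r$.

A clique of the level that contains an exposed point lies in one such component. Dynamic programming over the subsets of each component $I$ takes $n^{O(1)}3^{|I|}$ steps and gives $m_r(E)$. Doing this for all prefixes gives the quotas.

Now fix $E$ with $N(E)=k$. By Lemma~\ref{lem:struct}, the best plan is a union of minimum covers of the exposed points by disjoint cliques, one cover for each component. Every such union is a plan, and the objective $\sum2^{\operatorname{rank}(e)}$ is additive over cores and uncovered points. So the same dynamic program finds the best plan, component by component.
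\end{proof}

\section{The Cost of the Clustering}\label{sec:cost}

In this section $d$ is a metric. Unless stated otherwise, $E$ is a prefix with $N(E)=k$, and $\lambda$ is a threshold of $E$. The output does not depend on the choice of $E$ and $\lambda$, and we shall use this freedom later. Write $K(x)$ for the core of the cluster of $x$, and put
\[
F(x,K)=\max_{b\in K}d(x,b).
\]
Choose a point $b$ in each core and use $d(x,y)^2\le2d(x,b)^2+2d(y,b)^2$. This gives
\begin{equation}\label{eq:QF}
Q(f_\xi(d),d)\le2\sum_{x\in S}F(x,K(x))^2 .
\end{equation}
We first show that every point is assigned to a nearly closest core.

\begin{lemma}\label{lem:local}
Let $x$ be a point of level $r$.
\begin{itemize}
\item[(a)] If $x$ is in a core and $K'$ is a core of level $r$, then $F(x,K(x))\le F(x,K')$.
\item[(b)] If $x$ is in a core and $b$ is an anchor older than $x$, then $F(x,K(x))\le d(x,b)$.
\item[(c)] If $x$ is uncovered and $K'$ is a core of level $r$, then the link of $x$ has weight at most $F(x,K')/(\gamma r)$.
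\end{itemize}
\end{lemma}
\begin{proof}
When the best plan is altered, the greatest weight removed from the bill is at most the greatest weight added. Moving $x$ into $K'$ gives (a) and (c). Leaving $x$ uncovered gives $F(x,K(x))/(\gamma r)\le w(xb)\le16\,d(x,b)/r$, which implies (b).
\end{proof}

\begin{lemma}\label{lem:voronoi}
For every point $x$ and every core $K'$,
\[
F(x,K(x))\le201\,F(x,K')\qquad\text{and}\qquad F(x,K(x))\le\lambda r_x .
\]
\end{lemma}
\begin{proof}
For a core point, $F(x,K(x))\le\gamma\lambda r_x$. For an uncovered point with link $xa$, we have $F(x,K(x))\le\lambda(r_x-r_a)+\gamma\lambda r_a$. This proves the second bound.

If $K'$ is younger than $x$, take an exposed point $u\in K'$. Then $xu\notin E$, so
\begin{equation}\label{eq:young}
F(x,K')\ge d(x,u)\ge\lambda r_x/16 .
\end{equation}
Together with Lemma~\ref{lem:local}(a,b), this shows that $F(a,K(a))\le F(a,K')$ for every core point $a$ and every core $K'$.

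Let $x$ be uncovered, with link $xa$. Then $d(x,a)\le r_xw(xa)\le100\,F(x,K')$. If $K'$ is older than $x$, this follows from \eqref{eq:T} and the choice of the link. If $K'$ is in the level of $x$, it follows from Lemma~\ref{lem:local}(c). If $K'$ is younger, it follows from \eqref{eq:young}. Hence
\[
F(x,K(x))\le d(x,a)+F(a,K')\le2d(x,a)+F(x,K')\le201\,F(x,K').\qedhere
\]
\end{proof}

Fix an optimal partition $C_1,\dots,C_k$. The \emph{leader} $c_i$ is the point of $C_i$ with the least clock; it is almost surely unique. Put
\begin{gather*}
\rho_i=r_{c_i},\qquad Y_i=|C_i|\rho_i^2,\qquad P=\sum_i\sum_{x\in C_i}d(x,c_i)^2,\\
\delta_i=\max\{d(x,c_i):x\in C_i,\ r_x=\rho_i\}.
\end{gather*}
Let $\Lambda$ be the maximum of $\sum_{c_i\in I}Y_i$ over all islands $I$ of all distance graphs on the set of leaders. The graph without edges is included, so $Y_i\le\Lambda$ for every $i$.

For $x\in C_i$ let $z(x)=d(x,c_i)/r_x$. Let $z_1\ge z_2\ge\dots\ge z_n$ be these numbers in decreasing order. Put $\eps=1/1000$.

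\begin{definition}
A point $x$ is a \emph{stray} at $\lambda$ if $z(x)\ge\eps\lambda$. Let $W=W(\lambda)$ be the number of strays. Let $G_i$ be the set of points of $C_i$ in level $\rho_i$ that are not strays.
\end{definition}

The set $G_i$ contains $c_i$ and has diameter less than $2\eps\lambda\rho_i$. A younger point $x\in C_i$ that is not a stray has $w(xc_i)<16\eps\lambda<\lambda$. Therefore, in every prefix with threshold $\lambda$,
\begin{equation}\label{eq:cover}
\text{each $G_i$ is a clique, and each exposed point is a stray or lies in some $G_i$.}
\end{equation}
Call $i$ \emph{served} if $G_i$ contains a whole core. The next lemma charges the other indices to the strays.

\begin{lemma}\label{lem:served}
$\displaystyle\sum_{i\text{ not served}}Y_i\le2W\Lambda$.
\end{lemma}
\begin{proof}
A core point of level $r$ is within $\gamma\lambda r$ of an exposed point. So its distance from every older point is at least $(1/16-\gamma)\lambda r$. It follows that each core point is a stray or lies in some $G_i$.

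Call $i$ \emph{active} if $G_i$ contains a core point. Join two active indices if $\rho_i=\rho_j$ and $d(c_i,c_j)\le2\gamma\lambda\rho_i$. A \emph{group} is a component of this graph, or a single inactive index. If $i$ is active, every older point is at distance at least $(1/16-\gamma-\eps)\lambda\rho_i>2\gamma\lambda\rho_i$ from $c_i$. So the leaders of each group $I$ form an island of some distance graph, and $\sum_{i\in I}Y_i\le\Lambda$. It remains to show that all but $2W$ groups consist of served indices.

Write $G_I=\bigcup_{i\in I}G_i$. Since $\gamma+2\eps\le2\gamma$, a core meets at most one set $G_I$. Let $\kappa(I)$ be the number of cores contained in $G_I$. Then $\kappa(I)\le|I|$, since otherwise the cliques $G_i$ could replace these cores in a minimum cover. Every core without a stray lies in some $G_I$, so $\sum_I\kappa(I)\ge k-W$. As $\sum_I|I|=k$, at most $W$ groups have $\kappa(I)<|I|$. Also, at most $W$ of the sets $G_I$ meet a core that contains a stray.

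Let $I$ be any other group, in level $r$. Exactly $|I|$ cores meet $G_I$, and all of them lie inside it. In particular, the indices of $I$ are active. Suppose that one of these cores contains points $a\in G_i$ and $b\in G_j$ with $i\ne j$. Replace the $|I|$ cores by the sets $G_l$, $l\in I$. This is a plan. It removes $ab$ from the bill, and adds only pairs of level $r$ at distance less than $2\eps\lambda r$. By optimality, $d(a,b)<2\eps\lambda r$.

Then $G_i\cup G_j$ has diameter less than $6\eps\lambda r<\gamma\lambda r$, so it is a clique. Thus $|I|-1$ cliques cover $G_I$, which contradicts Lemma~\ref{lem:struct}. Hence each of the cores lies in a single $G_i$, and every index of $I$ is served.
\end{proof}

We now choose the threshold. Let $\tau\ge1$ be a number, determined by the leaders' radii, such that $T(xc_i)\le\tau\rho_i$ whenever $x\neq c_i$ and $r_x\le\rho_i$. Here $\tau=1$ will do; the general form is needed in Section~\ref{sec:pseudo}. Define
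\[
\sigma=\min_{i\ne j}\frac{d(c_i,c_j)}{\max\{\rho_i,\rho_j\}},\qquad
Z_0=\max_{l\ge2}\,l z_l^2,\qquad
Z=Z_0+\sigma^2\,\mathbf 1\Big[z_1\ge\frac{\eps\sigma}{2\tau}\Big].
\]

\begin{lemma}\label{lem:lambda}
Some prefix with $N=k$ has a threshold $\lambda$ with $\lambda^2W(\lambda)\le Z/\eps^2$.
\end{lemma}
\begin{proof}
Let $\lambda_-$ be the weight of the pair that lowers $N$ from $k+1$ to $k$. Let $\lambda_+$ be the weight of the pair that lowers it from $k$ to $k-1$. Each is a threshold of the prefix just before that pair and of the prefix just after it. If $W(\lambda_+)=0$, take $\lambda=\lambda_+$. So assume that $z_1\ge\eps\lambda_+$.

If $x\in C_j$, $j\ne i$ and $r_x\le\rho_i$, then
\[
d(x,c_i)\ge d(c_i,c_j)-d(x,c_j)\ge(\sigma-z_1)\rho_i .
\]
Hence, in a prefix whose weights are all below $(\sigma-z_1)/\tau$, the leaders are exposed and pairwise non-adjacent. Such a prefix has $N\ge k$. Therefore $\lambda_+\ge(\sigma-z_1)/\tau$, which gives $z_1\ge\eps\sigma/(2\tau)$. So $Z=Z_0+\sigma^2$.

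Take $\lambda=\lambda_-$. If $W\ge2$, then $\eps\lambda\le z_W$, and $\lambda^2W\le Z_0/\eps^2$. If $W\le1$, it is enough to show that $\sigma\ge\eps\lambda$. Otherwise there are $i\ne j$ with $\rho_j\le\rho_i$ and $d(c_i,c_j)<\eps\lambda\rho_i$. Consider the prefix with $N=k+1$ and threshold $\lambda$. If $\rho_j=\rho_i$, then $G_i\cup G_j$ is a clique in it. If $\rho_j<\rho_i$, then all points of $G_i$ are adjacent to $c_j$ and are not exposed. In both cases \eqref{eq:cover} gives $N\le k-1+W\le k$, a contradiction.
\end{proof}

Let $c=(c_1,\dots,c_k)$, and let $\cF$ be the $\sigma$-field generated by $c$ and the leaders' clocks. We use the standard properties of exponential variables. Each $c_i$ is uniform in $C_i$. The leaders' clocks are independent of $c$ and of each other, and are exponential with rates $|C_i|$. Given $\cF$, the differences $\xi_x-\xi_{c_i}$, for $x\in C_i\setminus\{c_i\}$, are independent exponentials of rate $1$.

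\begin{lemma}\label{lem:exp}
The following bounds hold.
\begin{itemize}
\item[(a)] $\E P=2\,\OPT_k(d)$.
\item[(b)] $\E[\Lambda\mid c]=O(\log k)$ and $\E[\Lambda^2\mid c]=O(\log^2k)$.
\item[(c)] $\E[\sum_i|C_i|\delta_i^2\mid\cF]\le\Lambda P$.
\item[(d)] $\E[Z_0\mid\cF]\le3eP$ and $\E[Z\mid\cF]=O(\tau^2P)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the definition of $Q$. For (b), apply Lemma~\ref{lem:island} with rates $|C_i|$ to the at most $k^2$ distance graphs on the leaders. This gives $\E[e^{0.4\Lambda}\mid c]\le24k^3$, which implies both bounds.

Given $\cF$, a point of $C_i\setminus\{c_i\}$ has radius $\rho_i$ with probability at most $\rho_i^2$. Bounding the maximum in $\delta_i^2$ by a sum, and using $Y_i\le\Lambda$, gives (c).

For (d), condition on $\cF$. The variables $z(x)$ are independent, and for $x\in C_i$ and $s>0$,
\[
\Pr[z(x)^2\ge s]\le\Pr[\xi_x\le d(x,c_i)^2/s]\le d(x,c_i)^2/s .
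\]
These bounds sum to $P/s$. A union bound over sets of $l$ points gives
\[
\Pr[lz_l^2\ge tP]\le(l/t)^l/l!\le(e/t)^l .
\]
Summing over $l\ge2$ gives $\Pr[Z_0\ge tP]\le2e^2/t^2$ for $t\ge2e$. Integration yields $\E Z_0\le3eP$. Finally, $\sigma$ and $\tau$ are determined by $\cF$, and $\sigma^2\Pr[z_1\ge\eps\sigma/(2\tau)]\le4\tau^2P/\eps^2$.
\end{proof}

\begin{theorem}\label{thm:cost}
There is an absolute constant $A$ such that, for every metric $d$ and a random seed,
\[
\E\,Q(f_\xi(d),d)\le A\log k\cdot\OPT_k(d).
\]
If Algorithm~\ref{alg:main} is asked for $k+\Delta<n$ clusters, where $\Delta\ge2$, then its expected cost is at most $A(1+k/\Delta)\,\OPT_k(d)$.
\end{theorem}
\begin{proof}
Choose $\lambda$ by Lemma~\ref{lem:lambda}, and let $x\in C_i$. If $i$ is served, some core $K'$ has $F(x,K')\le d(x,c_i)+\delta_i$. For every $i$, Lemma~\ref{lem:voronoi} gives
\begin{equation}\label{eq:any}
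F(x,K(c_i))\le d(x,c_i)+\lambda\rho_i .
\end{equation}
By \eqref{eq:QF} and Lemmas~\ref{lem:voronoi}--\ref{lem:lambda},
\begin{align*}
Q(f_\xi(d),d)&\le4\cdot201^2\Big(P+\sum_i|C_i|\delta_i^2+\lambda^2\sum_{i\text{ not served}}Y_i\Big)\\
&\le4\cdot201^2\Big(P+\sum_i|C_i|\delta_i^2+2\Lambda Z/\eps^2\Big).
\end{align*}
Both $P$ and $\Lambda$ are determined by $\cF$. So by Lemma~\ref{lem:exp}(c,d), the expected cost given $\cF$ is $O((1+\Lambda)P)$. Since $P$ is determined by $c$, parts (a) and (b) prove the first claim.

With $k+\Delta$ clusters, take any threshold $\lambda$ of a prefix with $N=k+\Delta$. Statements \eqref{eq:QF}, \eqref{eq:cover}, \eqref{eq:any} and Lemma~\ref{lem:voronoi} remain valid. By \eqref{eq:cover} we have $W\ge\Delta$, so $\lambda^2\le z_\Delta^2/\eps^2\le Z_0/(\eps^2\Delta)$. Using \eqref{eq:any} for all $i$, the cost is $O(P+Z_0\sum_iY_i/\Delta)$. Now apply Lemma~\ref{lem:exp}(a,d) and $\E[Y_i\mid c]\le\beta^{-2}$.
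\end{proof}

The expectation in Theorem~\ref{thm:cost} refers to a dataset chosen independently of the seed. Theorem~\ref{thm:axioms} has no such restriction: the dataset and its transform may be chosen with full knowledge of the seed.

\section{From Metrics to Arbitrary Pseudo-Distances}\label{sec:pseudo}

The functions $f_\xi$ satisfy the axioms on the class of metrics. One may also want consistency at inputs that are not metrics, as in Kleinberg's original formulation. The triangle inequality entered Theorem~\ref{thm:axioms} only through Lemma~\ref{lem:trans}, which let each point link directly to a core.

Define $g_\xi$ by making two changes to Algorithm~\ref{alg:main}. First, all older points are anchors. Second, if $r_x=\beta^jr_y$ with $j\ge1$, we say that $x$ is \emph{$j$ steps older} than $y$, and we set
\[
T(xy)=j\,r_y/16 .
\]
A point may now reach its core through a chain of links. The factor $j$ favours links that skip many levels, and this keeps the chain from wandering far.

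\begin{theorem}\label{thm:variant}
For every seed, $g_\xi$ is scale-invariant, $k$-rich, and consistent at every pseudo-distance. For every metric $d$ and a random seed, $g_\xi(d)$ is computable in expected polynomial time, and
\[
\E\,Q(g_\xi(d),d)=O(\log^4n\,\log k)\cdot\OPT_k(d).
\]
\end{theorem}
\begin{proof}
A point that is not exposed is now adjacent to an anchor by definition. So Lemma~\ref{lem:struct} holds for every pseudo-distance, and so does the proof of Theorem~\ref{thm:axioms}.

Let $d$ be a metric. Let $L-1$ be the number of steps between the oldest and the youngest point. Let $\tau-1$ be the number of steps between the oldest and the youngest leader. Then $\tau\le L$. The oldest level contains a leader, so $\tau$ has the property required before Lemma~\ref{lem:lambda}. The lower bound in \eqref{eq:T} still holds. Theorem~\ref{thm:time}, inequality \eqref{eq:QF} and Lemmas~\ref{lem:local} and~\ref{lem:served}--\ref{lem:exp} use no other property of $T$ between levels, so they remain valid. We need a substitute for Lemma~\ref{lem:voronoi}.

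Let $x\in C_i$ and $D=L\,d(x,c_i)+\delta_i$. We claim that
\begin{equation}\label{eq:chain}
F(x,K(x))\le O(\tau D)+\tau\lambda\rho_i\,\mathbf 1[i\text{ is not served}].
\end{equation}
All chosen links have weight at most $\lambda$. Summing along a chain gives
\begin{equation}\label{eq:tail}
F(y,K(y))\le\tau\lambda\rho_i\qquad\text{whenever }r_y\le\rho_i .
\end{equation}
Follow the links from $x$, and stop at the first point $y$ that is a core point or is not younger than $c_i$. Consider a link on the way, from $u$ to $v$. Suppose that $c_i$ is $l\ge1$ steps older than $u$, and $v$ is $s$ steps older than $u$. Since $w(uv)\le w(uc_i)$,
\[
d(v,c_i)\le(1+s/l)\,d(u,c_i).
\]
If $s<l$, this gives $(l-s)\,d(v,c_i)\le l\,d(u,c_i)$. So the distance to $c_i$ is at most $L\,d(x,c_i)$ as long as the chain is younger than $c_i$. Let $y$ be $j$ steps older than $c_i$, with $j=0$ if it is not older. Then $j<\tau$, and the last link gives
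\[
d(y,c_i)\le(2+j)D .
\]
Since $K(x)=K(y)$, it remains to bound $F(y,K(y))$.

If $y$ is younger than $c_i$, it is a core point, and $F(y,K(y))\le d(y,c_i)$ by Lemma~\ref{lem:local}(b). Otherwise, if $i$ is not served, \eqref{eq:tail} suffices. So let $r_y\le\rho_i$, and let $K'\subseteq G_i$ be a core.

Suppose that $y$ is in level $\rho_i$. Then $F(y,K')\le3D$. If $y$ is a core point, Lemma~\ref{lem:local}(a) finishes the argument. If it is not, replace $y$ by the other end of its link, and update $j$. By Lemma~\ref{lem:local}(c), this link has length at most $3jD/(16\gamma)$.

We are left with the case in which $y$ is $j\ge1$ steps older than $c_i$ and $d(y,c_i)=O(jD)$. For an exposed point $u\in K'$ we have $\lambda j\rho_i/16\le d(y,u)=O(jD)$. So $\lambda\rho_i=O(D)$, and \eqref{eq:tail} proves \eqref{eq:chain}.

Choose $\lambda$ by Lemma~\ref{lem:lambda}. By \eqref{eq:QF}, \eqref{eq:chain} and Lemma~\ref{lem:served}, the cost is
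\[
O\Big(L^4P+\tau^2\sum_i|C_i|\delta_i^2+\tau^2\Lambda Z\Big).
\]
By Lemma~\ref{lem:exp}(c,d), its expectation is $O(\E[L^4(1+\Lambda)P])$. The variable $L$ is a symmetric function of the clocks, so it is independent of $c$. The ratio of the largest clock to the smallest exceeds $t$ with probability at most $n^2/(1+t)$. Hence $\E L^8=O(\log^8n)$. The Cauchy--Schwarz inequality, applied conditionally on $c$, and Lemma~\ref{lem:exp}(a,b) complete the proof.
\end{proof}

The cost $Q$ makes sense for every pseudo-distance, and \cite{WideGaps} studies it in this generality. There, however, consistency forces a linear loss, and randomization does not help.

\begin{theorem}\label{thm:lower}
Let $f$ be a random $k$-clustering function, each realization of which is consistent at every pseudo-distance. If $\E\,Q(f(d),d)\le\alpha\,\OPT_k(d)$ for all pseudo-distances $d$, then $\alpha\ge(n-k+1)/2$. This value is attained by a deterministic function that is consistent, scale-invariant and $k$-rich.
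\end{theorem}
\begin{proof}
Let $S=\{x,y\}\cup U\cup V$, where $|U|=n-k-1$ and $|V|=k-1$, and fix $v\in V$. For $0<\eta<1$, define squared distances as follows:
\begin{itemize}
\item $1$ between $x$ and $y$;
\item $\eta$ between $U$ and $\{x,y\}$;
\item $\eta^2$ inside $U\cup\{v\}$;
\item $n$ for all other pairs, which we call \emph{long}.
\end{itemize}
Call this pseudo-distance $d$. Obtain $d'$ from it by lowering $d(x,y)^2$ to $\eta^2$.

A partition with a long pair inside a cluster costs at least $1$. In any other partition, the points of $V$ lie in $k-1$ different clusters, and the remaining cluster contains $x$ and $y$. Each point of $U$ is then with $v$ or with $x$ and $y$. If all of $U$ is with $v$, the cost is at least $1/2$ under $d$ and at most $n\eta^2$ under $d'$.

Let $p$ be the probability that $f(d)$ has no long pair inside a cluster and puts some point of $U$ with $x$ and $y$. In this event $d'$ is an $f(d)$-transform of $d$. So $f(d')=f(d)$, and its cost under $d'$ is at least $\eta/n$. Hence $p\eta/n\le\alpha n\eta^2$, that is, $p\le\alpha n^2\eta$. Outside this event the cost under $d$ is at least $1/2$. Comparing with the partition that puts all of $U$ with $x$ and $y$, we get
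\[
\frac{1-\alpha n^2\eta}{2}\le\alpha\,\frac{1+n^2\eta}{n-k+1}.
\]
Letting $\eta\to0$ proves the lower bound.

For the upper bound, use min-sum clustering \cite{Zadeh}. Let $\Sigma(\Gamma)$ be the sum of $d^2$ over the unordered pairs inside clusters. Choose $\Gamma$ to minimize $\Sigma$, breaking ties by a fixed order. This rule is scale-invariant and $k$-rich. It is consistent, because a $\Gamma$-transform cannot lower $\Sigma(\Gamma')-\Sigma(\Gamma)$ for any $\Gamma'$. A cluster that contains a pair has between $2$ and $n-k+1$ points. So, for an optimal partition $\Gamma^*$,
\[
Q(\Gamma,d)\le\tfrac12\Sigma(\Gamma)\le\tfrac12\Sigma(\Gamma^*)\le\tfrac{n-k+1}2\,\OPT_k(d).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

On metric data, and in particular on Euclidean data of any dimension, scale-invariance, $k$-richness and unrestricted consistency are compatible with expected polynomial time and an $O(\log k)$-approximation of the $k$-means optimum. No gap between the clusters is required. The triangle inequality is what makes this possible: without it, the best ratio is $(n-k+1)/2$.

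Three questions remain. First, our constants are very large, so the result matches $k$-means++ in order of growth only. Can they be made small? Second, we have no lower bound on metrics that grows with $k$. Is a constant ratio possible with exactly $k$ clusters? Third, averaging in Theorem~\ref{thm:cost} shows that, for each distribution of metric datasets, some fixed seed has average ratio $O(\log k)$. We do not know whether a single deterministic consistent function can achieve this ratio on all metric datasets at once.

\end{document}
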